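\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
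\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Nonnegativity Alone Identifies Tucker Decompositions\\ with Scattered Factors and Random Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known identifiability results for the nonnegative Tucker decomposition (NTD) go through nonnegative matrix factorization (NMF). They either assume that the unfoldings have unique NMFs, or select one solution by a separability constraint or a volume criterion. We prove that, from order three on, nonnegativity is typically enough. Let the core have independent, identically distributed, bounded nonnegative entries, which vanish with positive probability and exceed twice their mean with positive probability. Then, with probability tending to one as the ranks grow proportionally, the NTD is the only one of its size, simultaneously for all factors satisfying the sufficiently scattered condition (SSC). No objective function is involved, and the competing decompositions are only required to be nonnegative. The conditions on the core are sharp; for binary cores, the threshold is at density $1/2$. The theorem also holds under a relaxation of the SSC that is too weak for the volume criteria, and it covers positive tensors none of whose unfoldings has a unique NMF.
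\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor decomposition can reveal hidden sources only if it is identifiable. For the canonical polyadic decomposition (CPD), identifiability comes from the multilinear structure itself~\cite{Kruskal}. The Tucker decomposition
\[
\cT=(U_1,\dots,U_d).\cG,\qquad
\cT_{j_1,\dots,j_d}=\sum_{i_1,\dots,i_d}\cG_{i_1,\dots,i_d}\prod_{k=1}^d U_k(j_k,i_k),
\]
with factors $U_k\in\R^{n_k\times r_k}$ and core $\cG\in\R^{r_1\times\dots\times r_d}$, is more flexible, since all the components of different modes may interact. The price is that, for any invertible matrices $A_k$,
\begin{equation}\label{eq:ambiguity}
\cT=(U_1A_1,\dots,U_dA_d).\cY\qquad\text{with}\qquad \cY=(A_1^{-1},\dots,A_d^{-1}).\cG .
\end{equation}
The nonnegative Tucker decomposition (NTD) constrains the factors and the core to be nonnegative. One hopes that this leaves only scaled permutations for the $A_k$'s.

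For $d=2$ this hope is unfounded, because $U_1GU_2^\top=(U_1G)\,I\,U_2^\top$. Saha, Barbarino and Gillis~\cite{SBG} therefore add an objective. They show that factors satisfying the sufficiently scattered condition (SSC) can be singled out, at any order, by minimizing the volume of slices or unfoldings of the core. Their work leads to two questions about the model itself when $d\ge3$:
\begin{itemize}
\item Is the volume needed, or does an NTD with scattered factors have no competitor at all?
\item Can an NTD be identifiable under conditions that are too weak for the matrix arguments?
\end{itemize}

\paragraph{Outline and contribution of the paper}
We answer both questions for arbitrary scattered factors and a random core with any fixed positive fraction of zeros.
\begin{itemize}
\item Section~\ref{sec:notation} sets the notation and introduces a relaxed SSC.
\item Section~\ref{sec:previous} reviews earlier results and compares them with ours; see Table~\ref{tab:summary}.
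\item Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}: with high probability, the NTD is essentially unique among \emph{all} NTDs of its size.
\item Section~\ref{sec:proof} proves it. After normalization, the cores $\cY$ and $\cG$ in~\eqref{eq:ambiguity} have the same total mass. We show that a nonnegative $\cY$ would need strictly more mass, unless the $A_k$'s are permutations.
\item Section~\ref{sec:sharp} shows that the assumptions are sharp, and that the theorem applies to tensors for which the arguments based on unfoldings or on volumes fail.
\end{itemize}
Our guarantees are asymptotic in the ranks and concern exact decompositions. We do not address the cost of computing them.

\section{Notation, definitions and preliminaries}\label{sec:notation}

\subsection{Tensors}

We write $e$ for the all-ones vector, $\cE$ for the all-ones tensor and $e_i$ for the unit vectors, with sizes given by the context. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The cone generated by the columns of $A$ is $\cone(A)$. We set $N=\prod_kr_k$ and $N_k=N/r_k$.

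The $i$th slice of $\cY$ along mode $k$, a tensor of order $d-1$, is $\cY^{(k)}_i$, and $\cY^{(k)}[v]=\sum_iv_i\cY^{(k)}_i$. We drop the superscript when the mode is clear. The $i$th slice of the mode-$k$ product $\cY\times_kM$ is $\sum_jM_{ij}\cY^{(k)}_j$. The unfolding $\cY_{(k)}$ has the mode-$k$ fibers as its rows. A \emph{box} is a product set of positions $Q=I_1\times\dots\times I_d$, and $\cY\one_Q$ is $\cY$ with its entries outside $Q$ set to zero.

\begin{definition}[Essential uniqueness of NTD]
An NTD $\cT=(U_1,\dots,U_d).\cG$ is essentially unique if, for every NTD $\cT=(U_1',\dots,U_d').\cY$ with a core of the same size, there are permutation matrices $\Pi_k$ and positive diagonal matrices $D_k$ such that $U_k'=U_k\Pi_kD_k$ and $\cG=(\Pi_1D_1,\dots,\Pi_dD_d).\cY$.
\end{definition}

\subsection{Scattering conditions}

A matrix $U\in\R^{n\times r}_+$ satisfies the SSC~\cite{HSS} if $Ua\ge0$ implies $\|a\|\le e^\top a$ (SSC1), with equality only for multiples of the $e_i$'s (SSC2). We use a weaker condition. For $\lambda,\beta\in(0,1]$, and in any dimension, consider the convex set
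\[
\cA(\lambda,\beta)=\big\{a \;\big|\; \lambda\|a\|+(1-\lambda)\|a\|_\infty\le1,\ a\ge-\beta e\big\}.
\]

\begin{definition}[Relaxed SSC]
A matrix $U\in\R_+^{n\times r}$ satisfies the $(\lambda,\beta)$-RSSC if every $a\ne0$ with $Ua\ge0$ has $e^\top a>0$ and $a/e^\top a\in\cA(\lambda,\beta)$.
\end{definition}

Such a matrix has full column rank. The $(1,1)$-RSSC is exactly SSC1, and decreasing $\lambda$ weakens it. Indeed, by duality, SSC1 asks that $\cone(U^\top)$ contain $e+B_2$, whereas the $(\lambda,1)$-RSSC only asks that it contain $e+\lambda B_2+(1-\lambda)B_1$. Here $B_1$ and $B_2$ are the unit balls of $\ell_1$ and $\ell_2$.

The parameter $\beta$ says that $\cone(U^\top)$ contains the vectors $\beta e+e_i$; it adds no constraint when $\beta=1$. It is related to the expanded SSC, or $p$-SSC, of~\cite{SBG}. For $p^2=r-\beta^{-2}\ge1$, the $p$-SSC is equivalent to
\begin{equation}\label{eq:pssc}
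\{a\mid Ua\ge0\}\subseteq\R^r_++\{a\mid \|a\|\le\beta e^\top a\};
\end{equation}
see~\cite[Section 2.1]{BGS}. Hence it implies the $(1,\beta)$-RSSC.

\begin{property}\label{prop:A}
\emph{(i)} If $a\in\cA(\lambda,\beta)$, then $\|a\|_\infty\le1$, $\|a\|\le1/\lambda$, and
$\sum_{j\ne i}a_j^2\le 2(1-|a_i|)/\lambda^2$ for all $i$. If $i$ maximizes $|a_i|$, then $|a_j|\le1-\lambda^2/8$ for all $j\ne i$.

\emph{(ii)} A Kronecker product of $d$ vectors of $\cA(\lambda,\beta)$ belongs to $\cA(\lambda^d,\beta)$.
\end{property}
\begin{proof}
Let $\alpha=\|a\|_\infty\le\|a\|$. The norm constraint gives $\alpha\le1$, and it can be written as $\|a\|\le\alpha+(1-\alpha)/\lambda$. The right-hand side is nonincreasing in $\alpha$, so $\|a\|\le|a_i|+(1-|a_i|)/\lambda\le1/\lambda$. This bounds $(\|a\|-|a_i|)(\|a\|+|a_i|)$ as claimed. If $|a_j|\le|a_i|$ and $j\neq i$, we get $a_j^2\le2(1-|a_j|)/\lambda^2$, and thus $|a_j|\le1-\lambda^2/8$.

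For (ii), expanding the product gives $\prod_k\big(\alpha_k+(1-\alpha_k)/\lambda\big)\le\prod_k\alpha_k+(1-\prod_k\alpha_k)/\lambda^d$. Moreover, the interval $[-\beta,1]$ is closed under multiplication.
\end{proof}

\subsection{Probabilistic tools}

We use Hoeffding's inequality, the Berry--Esseen theorem and standard net arguments~\cite{Vershynin}, together with four classical results.
\begin{enumerate}
\item[(T1)] \emph{Talagrand's inequality}~\cite{Talagrand}. If $\xi$ has independent entries and $f$ is convex and $L$-Lipschitz, then $\Pb(|f(\xi)-\Ex f(\xi)|\ge u)\le C\exp(-cu^2/L^2)$, where $c,C$ depend only on a bound for the entries.
\item[(T2)] \emph{Haussler's covering bound}~\cite{Haussler}. Let $\mathcal L\subseteq\R^N$ be an affine space of dimension at most $m$. The sets $\{x\mid \ell_x<0\}$, $\ell\in\mathcal L$, have VC dimension at most $m$. Hence, for $\kappa\in(0,1)$, one can choose at most $(C/\kappa)^m$ of them such that each of the others differs from a chosen one in at most $\kappa N$ elements.
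\item[(T3)] \emph{Warren's theorem}~\cite{Warren}. A list of $n$ polynomials of degree at most two in $v\le n$ variables takes at most $(Cn/v)^v$ strict sign patterns.
\item[(T4)] \emph{The Vapnik--Chervonenkis inequality}~\cite[Chapters 12--13]{DGL}. Take at most $n$ i.i.d.\ points in $\R^m$. With probability at least $1-8(n+1)^{2m+2}\exp(-u^2/(32n))$, the number of points in every intersection of two half-spaces is within $u$ of its expectation.
\end{enumerate}

\section{Previous works on the identifiability of NTD}\label{sec:previous}

\paragraph{Unique NMF of the unfoldings}
Zhou et al.~\cite{Zhou} proved that an NTD is unique if each unfolding has an essentially unique NMF. Conditions for the uniqueness of NMF are given in~\cite{Laurberg,HSS}, and local uniqueness is studied in~\cite{KK}. This approach needs zeros in both factors of
\begin{equation}\label{eq:unfold}
\cT_{(k)}=W_kU_k^\top,\qquad W_k=\Big(\bigotimes\nolimits_{l\ne k}U_l\Big)\cG_{(k)}.
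\end{equation}
However, the multiplication by the other factors tends to erase the zeros of the core.

\paragraph{Separability}
Agterberg and Zhang~\cite{AZ} assume that each factor contains a positive diagonal submatrix, and obtain uniqueness among the decompositions with this property.

\paragraph{Volume criteria under the SSC}
Sun and Huang~\cite{SH} maximize the volumes of the factors; see~\cite[Section 3]{SBG} for a complete statement. Saha, Barbarino and Gillis~\cite{SBG} minimize the volume of slices or unfoldings of the core. These results are deterministic and allow a core with negative entries. They give uniqueness among the \emph{optimal} decompositions.

\paragraph{Related models}
Wang and Yuan~\cite{WY} use nonnegativity to strengthen Kruskal-type conditions for the CPD. Random sparse coefficients are known to give identifiability in dictionary learning~\cite{SWW}, and random sparse factors in matrix tri-factorization are studied in~\cite{Mu}. Dictionary learning involves one unknown change of basis, whereas here $d$ of them act on the same random array and can compensate for each other.

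\paragraph{How this work goes beyond the state of the art}
To our knowledge, Theorem~\ref{thm:main} is the first uniqueness result for NTD that covers all SSC factors without a selection criterion. Its proof handles all the modes jointly and uses no identifiability theorem for NMF. In exchange, the core is assumed to be nonnegative and random.

\begin{table}[h]
\centering\small
\caption{Identifiability results for Tucker decompositions with nonnegative factors.}\label{tab:summary}
\begin{tabular}{l|l|l|l}
 & Factors & Core & Unique among\\ \hline
\cite{Zhou} & unique NMF of each $\cT_{(k)}$ & nonnegative & all NTDs\\
\cite{AZ} & separable & full-rank unfoldings & separable solutions\\
\cite{SH,SBG} & SSC & rank conditions & volume-optimal solutions\\
Theorem~\ref{thm:main} & relaxed SSC & nonnegative, random & all NTDs
\end{tabular}
\end{table}

\section{Identifiability without regularization}\label{sec:main}

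\subsection{Assumption and main result}

\begin{assumption}\label{ass:main}
The order $d\ge3$, the numbers $\rho\ge1$ and $\lambda,\beta\in(0,1]$, and a bounded random variable $g\ge0$ with $\Ex g=1$ are fixed, and
\begin{enumerate}
\item $r\le r_k\le\rho r$ for $k\in[d]$, where $r\to\infty$;
\item the entries of $\cG\in\R^{r_1\times\dots\times r_d}$ are independent copies of $g$;
\item $\zeta:=\Pb(g=0)>0$ and $\Pb(g>1+\beta)>0$.
\end{enumerate}
\end{assumption}

The normalization $\Ex g=1$ only fixes the scale. Below, $c$ and $C$ are positive constants that depend only on the fixed data, $r$ is large, and ``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, w.h.p.\ the core $\cG$ has the following property. For all $n_1,\dots,n_d$ and all $U_k\in\R_+^{n_k\times r_k}$ satisfying the $(\lambda,\beta)$-RSSC, the NTD $(U_1,\dots,U_d).\cG$ is essentially unique.
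\end{theorem}

The factors may be chosen after seeing the core. Their columns need not be normalized: the RSSC refers to the scaling in which the entries of the core are identically distributed. The case $\lambda=\beta=1$ covers all SSC factors. Together with Theorem~\ref{thm:sharp}(b), this gives a phase transition.

\begin{corollary}[Binary cores]
Let $d\geq 3$, let the ranks be as above, and let $\cG$ have independent Bernoulli entries of fixed mean $\theta\in(0,1)$. If $\theta<1/2$, then w.h.p.\ the NTD is essentially unique for all SSC factors. If $\theta>1/2$, then w.h.p.\ this fails for some SSC factors. For $p_k$-SSC factors with $p_k^2=r_k-\beta^{-2}$, the threshold is $1/(1+\beta)$.
\end{corollary}

As for NMF~\cite{Laurberg}, uniqueness implies that unregularized fitting is consistent.

\begin{corollary}
Let $\cT$ have an essentially unique NTD and let $\cT_m\to\cT$. Any least-squares optimal NTDs of the $\cT_m$, of the same size and with column-stochastic factors, converge up to permutations to the normalized NTD of $\cT$.
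\end{corollary}
\begin{proof}
The fitted tensors converge to $\cT$. The factors are bounded, and so are the cores, whose entries have the same sum as those of the fitted tensors. Every limit point is an NTD of $\cT$.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on a tail bound for one linear combination of entries, and on four properties of a typical core.

\subsection{A lower tail bound}

Let $\xi$ denote a vector of independent copies of $g-1$, in any dimension. For a unit vector $v$, the variable $v^\top\xi$ is centered, with a fixed positive variance and a bounded fourth moment. Thus $\Ex(v^\top\xi)_+\ge c$, and the Paley--Zygmund inequality gives a constant $c_1>0$ such that
\begin{equation}\label{eq:twotails}
\Pb(v^\top\xi\ge c_1)\ge c_1\quad\text{and}\quad\Pb(v^\top\xi\le-c_1)\ge c_1\qquad\text{whenever }\|v\|=1 .
\end{equation}
We need a sharper bound when $w$ is a row of $A_k^{-1}$, so that $a^\top w=1$ for a column $a$ of $A_k$. The next lemma says that $w^\top\xi$ then needs an offset larger than one to stay nonnegative, unless $w$ is close to a unit vector $e_i$.

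\begin{lemma}\label{lem:tail}
There is $c_0\in(0,1]$ such that, for every $\gamma\in(0,1)$, the following holds in all dimensions for some $p_\gamma>0$. Let $a\in\cA(\lambda^d,\beta)$, let $i$ maximize $|a_i|$, let $w$ be any vector and $t=a^\top w$. Then
\[
\Pb\big(w^\top\xi\le-t-c_0\|w-te_i\|+\gamma\|w\|\big)\ge p_\gamma .
\]
\end{lemma}
\begin{proof}
We may assume $\|w\|=1$. Put $K=1+\lambda^{-d}$ and fix $\beta'>\beta$ with $\Pb(g\ge1+\beta')>0$. There are $\tau,p'>0$, depending on $\gamma$, such that
\[
\Pb(v^\top\xi\le-K\|v\|+\gamma)\ge p'\qquad\text{whenever }\|v\|_\infty\le\tau .
\]
This follows from Chebyshev's inequality if $\|v\|\le\gamma/(K+2\sqrt{\Var g})$. Otherwise it follows from the Berry--Esseen theorem, once $\tau$ is small enough.

Write $w=w^+-w^-+v$, where $v$ collects the entries of modulus at most $\tau$, and $w^+,w^-\ge0$ come from the other positive and negative entries. There are at most $\tau^{-2}$ of the latter. By independence, with probability at least some $p_\gamma>0$, the above event holds, $\xi=-1$ on the support of $w^+$, and $\xi\ge\beta'$ on the support of $w^-$. In this case
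\[
-w^\top\xi+\gamma\ge\|w^+\|_1+\beta'\|w^-\|_1+K\|v\| .
\]
On the other hand, Property~\ref{prop:A} gives
\[
t\le a_iw_i^++(1-\lambda^{2d}/8)\|w^+-w_i^+e_i\|_1+\beta\|w^-\|_1+(K-1)\|v\| .
\]
Subtracting, $-w^\top\xi+\gamma-t\ge(1-a_i)w_i^++c\|w-w_i^+e_i\|$. Finally, since $t=a_iw_i^++a^\top(w-w_i^+e_i)$, we have $\|w-te_i\|\le(1-a_i)w_i^++K\|w-w_i^+e_i\|$.
\end{proof}

\subsection{Properties of a typical core}

Let $\Xi=\cG-\cE$, and let $\cZ$ have entries $\cZ_x=\one\{\cG_x=0\}-\zeta$. Fix a mode $k$. For a position $z$ of a mode-$k$ slice, let $f_z\in\R^{r_k}$ be the corresponding fiber of $\cG$. These fibers are independent, and we call their law $\mu$. Let $\cJ_k(q)$ be the set of tensors, shaped like a mode-$k$ slice, of the form $\sum_{l\ne k}J_l$, where the mode-$l$ unfolding of $J_l$ has rank at most $q$.

Fix a small constant $\nu>0$, to be chosen in Lemma~\ref{lem:large}. For each $i\in[r_k]$, fix a $\nu$-net $\mathcal N_i$ of the unit sphere of $e_i^\perp$, of size at most $(3/\nu)^{r_k}$. For $v\in\mathcal N_i$, define the \emph{test slice}
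\begin{equation}\label{eq:test}
\Sigma_{i,v}(z)=\one\{f_z(i)=0\}\,\big(\one\{v^\top(f_z-e)>0\}-\Pb(v^\top\xi>0)\big).
\end{equation}
Its entries are independent and bounded by one. They are centered because $v_i=0$.

\begin{property}\label{prop:typical}
W.h.p., the following hold for every mode $k$. Only the constant in \emph{(P4)} depends on $\nu$.
\begin{enumerate}
\item[\emph{(P1)}] For $\mathcal X\in\{\Xi,\cZ\}$, every $\cK\subsetneq[d]$ and all matrices $M_l$,
\[
\|\mathcal X\times_{l\in\cK}M_l\|_F\le Cr^{(d-|\cK|)/2}\prod_{l\in\cK}\|M_l\|_F .
\]
In particular, $|\langle\mathcal X,v_1\otimes\dots\otimes v_d\rangle|\le C\sqrt r\prod_l\|v_l\|$.
\item[\emph{(P2)}] For all $i\ne j$, the numbers $\langle\Xi_i,\cE\rangle$, $\langle\cZ_i,\cE\rangle$ and $\langle\cZ_i,\Xi_j\rangle$ have modulus at most $\sqrt{N_k}\log r$. In particular, $\langle\Xi[v],\cE\rangle=o(N_k)\|v\|$, and $\langle\cZ_i,\Xi[v]\rangle=o(N_k)\|v\|$ if $v_i=0$.
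\item[\emph{(P3)}] For every $q\in[r]$, every set $S=\{z\mid J_z<t\}$ with $J\in\cJ_k(q)$ and $t\in\R$, and every intersection $H$ of two half-spaces,
\[
\big|\#\{z\in S\mid f_z\in H\}-\mu(H)|S|\big|\le C(q/r)^{1/4}N_k .
\]
\item[\emph{(P4)}] Let $\Sigma$ have mode-$k$ slices $\Sigma_{i,v_i}$, for any $v_i\in\mathcal N_i$. For every box $Q$, every $l\ne k$ and every $r_l\times r_l$ matrix $M$ with zero diagonal,
$|\langle\Sigma\one_Q,\Xi\times_lM\rangle|\le Cr^{(d+1)/2}\|M\|_F$.
\end{enumerate}
\end{property}

The proof is in Appendix~\ref{app:typical}. In (P3), the choice $J=0$, $t=1$ gives the set of all positions.

\section{Proof of the main result}\label{sec:proof}

By (P3) and~\eqref{eq:twotails}, the mode-$k$ fibers of $\cG$ lie in no hyperplane, so $\rank\cG_{(k)}=r_k$. The factors have full column rank, and hence $\rank\cT_{(k)}=r_k$. Every NTD of $\cT$ of the same size therefore has the form~\eqref{eq:ambiguity}. Since $U_kA_k\ge0$, the RSSC lets us rescale the columns of $A_k$ so that they sum to one and belong to $\cA(\lambda,\beta)$.

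We call a tuple $(A_1,\dots,A_d)$ of invertible matrices with such columns \emph{admissible}, and we call it a \emph{solution} if moreover $\cY\ge0$. The matrix $A=A_1\otimes\dots\otimes A_d$ has its columns in $\cA(\lambda^d,\beta)$, and they sum to one. Since $\vect\cG=A\vect\cY$,
\begin{equation}\label{eq:mass}
\sum_x\cY_x=\sum_x\cG_x .
\end{equation}
The factors play no further role: we must show that, w.h.p., every solution consists of permutation matrices.

\subsection{Step 1: every solution is near a permutation}

We say that an $N\times N$ matrix is \emph{$\ve$-near a permutation} if it has at least $(1-\ve)N$ entries that are at least $1-\ve$, no two of them in the same row or column. We first consider one matrix, with no Kronecker structure.

\begin{lemma}\label{lem:onematrix}
Consider a sequence of deterministic invertible $N\times N$ matrices $A$, with $N\to\infty$, whose columns $a_x$ sum to one and belong to $\cA(\lambda^d,\beta)$. If
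\[
\Pb\big(\dist(e+\xi,\cone(A))\le1\big)\ge\exp(-N^{3/4}),
\]
then $A$ is $o(1)$-near a permutation.
\end{lemma}

\begin{proof}
Let $e+\xi+h=Ay$, with $y\ge0$, be the projection of $e+\xi$ onto $\cone(A)$. The distance $\|h\|$ is a convex $1$-Lipschitz function of $\xi$. By (T1) and the hypothesis, $\Ex\|h\|\le CN^{3/8}$, and then $\Ex\|h\|^2\le CN^{3/4}$. We have $e^\top y=e^\top Ay\le\sqrt N\|e+\xi\|\le CN$. Moreover, $e^\top y=N+o_P(N)$, where $o_P$ refers to convergence in probability.

\emph{(a) Up to a low-rank matrix, $A^{-1}$ has moderate rows.} For every deterministic matrix $M$,
\begin{align*}
\Var(g)\tr M&=\Ex\,(e+\xi)^\top M\xi=\Ex\,y^\top A^\top M\xi-\Ex\,h^\top M\xi\\
&\le CN\sqrt{\log N}\,\max_x\|M^\top a_x\|+CN^{3/8}\|M\|_F ,
\end{align*}
where we bounded the expected maximum of $N$ subgaussian variables. The last expression is the support function of the compact convex set of the matrices $AW_0+R$, where the norms of the rows of $W_0$ sum to at most $CN\sqrt{\log N}$ and $\|R\|_F\le CN^{3/8}$. By separation, and after enlarging $C$, we can write $I=AW_0+R$ with such $W_0$ and $R$.

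Split $R=R_0+R_1$ with $\|R_0\|\le1/2$ and $\rank R_1\le CN^{3/4}$. Then $A^{-1}(I-R_0)=W_0+A^{-1}R_1$. The matrix $W_1=W_0(I-R_0)^{-1}$ thus satisfies $\rank(A^{-1}-W_1)\le CN^{3/4}$, and the norms of its rows still sum to at most $CN\sqrt{\log N}$.

\emph{(b) Removing the dominant directions.} We use an energy decrement argument, in the spirit of~\cite{FK}. For a matrix $W$ with rows $w_x$, let $\Phi(W)=\sum_x\log(1+\|w_x\|^2)$, and let $\widehat W$ have rows $w_x/\sqrt{1+\|w_x\|^2}$. Since $\log(1+u^2)\le2\log(1+u)$, Jensen's inequality gives $\Phi(W_1)\le CN\log\log N$.

Let $v_j$ be a leading right singular vector of $\widehat W_j$, and set $W_{j+1}=W_j(I-v_jv_j^\top)$. From $\log(1-u)\le-u$ we get $\Phi(W_{j+1})\le\Phi(W_j)-\|\widehat W_j\|^2$. Hence $\sum_j\|\widehat W_j\|^2\le CN\log\log N$. The sum of $1/j$ over $N^{4/5}\le j\le N^{9/10}$ is at least $c\log N$, so some $j$ in this range has $j\|\widehat W_j\|^2=o(N)$.

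Put $W=W_j$, with rows $w_x$, and $m=2j$. Let $\Omega$ be diagonal with entries $\omega_x=\min\{1,2/(c_0\|w_x\|)\}$, and let $s=\max\{1,\|\Omega W\|\}$. Since $\omega_x\sqrt{1+\|w_x\|^2}\le C$, these deterministic objects satisfy
\begin{equation}\label{eq:ms}
\rank(A^{-1}-W)\le m,\qquad m\ge N^{4/5},\qquad ms^2=o(N).
\end{equation}
The matrix $V=\Omega(I-WA)$ has rank at most $m$. If $P$ is the orthogonal projection onto its range, then
\begin{equation}\label{eq:nuclear}
\|V\|_*\le\|P\Omega\|_*+\|P\Omega W\|_F\|A\|_F\le m+Cs\sqrt{mN}=o(N).
\end{equation}
In particular, the numbers $t_x=a_x^\top w_x$ satisfy $\sum_x\omega_x|1-t_x|=o(N)$.

\emph{(c) Using $y\ge0$.} Fix $\gamma\in(0,1)$. Let $i(x)$ be the position of an entry of $a_x$ of largest modulus, and set
\[
\theta_x=\omega_x\big(t_x+c_0\|w_x-t_xe_{i(x)}\|-\gamma\|w_x\|\big),\qquad \psi=\Omega W\xi .
\]
Then $|\theta_x|\le C$, and Lemma~\ref{lem:tail} gives $\Pb(\psi_x\le-\theta_x)\ge p_\gamma$. We have
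\[
\Omega y=\psi+\Omega Wh+\ell,\qquad\text{where }\ \ell=\Omega A^{-1}e+\Omega(A^{-1}-W)(\xi+h).
\]
The random vector $\ell$ lies in a fixed affine space $\mathcal L$ of dimension at most $m$. By~\eqref{eq:ms}, $\Ex\|\Omega Wh\|^2=o(N)$. We claim that $S(\ell)=\{x\mid \ell_x<\theta_x-2\gamma\}$ has $o_P(N)$ elements.

Let $\varphi_x=\varphi(\psi_x+\theta_x)$, where $\varphi(u)=1-u_+/\gamma+(u-\gamma)_+/\gamma$. Then $0\le\varphi_x\le1$ and $\Ex\varphi_x\ge p_\gamma$. For a fixed set $S$, the sum $\sum_{x\in S}\varphi_x$ is a difference of two convex functions of $\xi$ with Lipschitz constant $s\sqrt N/\gamma$. By (T1), it deviates from its mean by $\kappa N$ with probability at most $C\exp(-c\kappa^2\gamma^2N/s^2)$. Since $m=o(N/s^2)$, we can take a union bound over the sets given by (T2), for each fixed $\kappa$. Therefore
\[
\sup_{\ell'\in\mathcal L}\Big|\sum_{x\in S(\ell')}(\varphi_x-\Ex\varphi_x)\Big|=o_P(N).
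\]
If $x\in S(\ell)$ and $\varphi_x>0$, then $\psi_x+\ell_x<-\gamma$, and $y_x\ge0$ forces $(\Omega Wh)_x>\gamma$. This happens for $o_P(N)$ indices. Hence $p_\gamma|S(\ell)|=o_P(N)$, as claimed.

Now $\Var(\sum_x\psi_x)\le Cs^2N=o(N^2)$ and $\Ex\|\psi\|^2\le CN$, so $\sum_{x\notin S(\ell)}\psi_x=o_P(N)$. It follows that
\[
N+o_P(N)=e^\top y\ge\sum_{x\notin S(\ell)}\omega_xy_x\ge\sum_x\theta_x-2\gamma N-o_P(N).
\]
The $\theta_x$ are deterministic, $\gamma$ is arbitrary, and $\sum_x\omega_x|1-t_x|=o(N)$. We conclude that
\begin{equation}\label{eq:rows}
\sum_x\omega_x\big(1+c_0\|w_x-e_{i(x)}\|\big)\le N+o(N).
\end{equation}

\emph{(d) Conclusion.} Each term of~\eqref{eq:rows} is at least one, and it is at least $\omega_xc_0\|w_x\|=2$ if $\omega_x<1$. Hence all but $o(N)$ indices satisfy $\omega_x=1$, $\|w_x-e_{i(x)}\|=o(1)$ and $t_x=1+o(1)$. For these indices, $A_{i(x),x}=1-o(1)$. If two of them, $x\ne x'$, have $i(x)=i(x')$, then $V_{x,x'}=-1+o(1)$. The nuclear norm dominates the sum of the moduli of entries in distinct rows and columns. By~\eqref{eq:nuclear}, a maximal family of disjoint such pairs has $o(N)$ members. After deleting them, $x\mapsto i(x)$ is injective.
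\end{proof}

The Kronecker structure now enters through the small number of parameters.

\begin{lemma}\label{lem:global}
There is a sequence $\ve_r\to0$ such that, w.h.p., the matrix $A$ of every solution is $\ve_r$-near a permutation.
\end{lemma}
\begin{proof}
It is enough to prove this for each fixed $\ve>0$. Call an admissible tuple \emph{far} if $A$ is not $\ve$-near a permutation. By Lemma~\ref{lem:onematrix}, for large $r$, every far tuple satisfies $\Pb(\dist(\vect\cG,\cone(A))\le1)<\exp(-N^{3/4})$.

Admissible tuples have $O(r^2)$ entries, all in $[-1,1]$. Divide this cube into cells of side $N^{-3}$, and pick a far tuple in each cell that contains one. If a far tuple is a solution, then the tuple $A'$ picked in its cell satisfies $\|\vect\cG-A'\vect\cY\|\le1$, because $\|\vect\cY\|_1\le CN$ by~\eqref{eq:mass}. There are $\exp(O(r^2\log r))$ cells, and $r^2\log r=o(N^{3/4})$ since $d\ge3$. A union bound concludes the proof.
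\end{proof}

The rest of the argument is deterministic. We fix a core satisfying Property~\ref{prop:typical} and Lemma~\ref{lem:global}, and a solution. All the $o(\cdot)$ terms are uniform over these choices.

\paragraph{Normalization}
Each of the large entries of $A$ is a product of entries of the $A_k$'s of modulus at least $1-\ve_r$. By Property~\ref{prop:A}, a column of $A_k$ has at most one such entry. Let $\mathcal I$ be the set of column indices of the large entries of $A$. For each $k$, some line of $[r_1]\times\dots\times[r_d]$ in direction $k$ contains at least $(1-\ve_r)r_k$ elements of $\mathcal I$. The corresponding columns of $A_k$ have their large entries in distinct rows and with a common sign $\sigma_k$. Since $(d+1)\ve_r<1$, some element of $\mathcal I$ uses one of these columns in every mode. Hence $\prod_k\sigma_k=1$.

We replace $A_k$ by $\sigma_kA_k$, which does not change $\cY$. The columns stay in $\cA(\lambda,\beta)$: this set is symmetric if $\beta=1$, and $\sigma_k=1$ if $\beta<1$. After permuting the columns of $A_k$, and the slices of $\cY$ accordingly, Property~\ref{prop:A} gives
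\begin{equation}\label{eq:normalized}
e^\top A_k=\sigma_ke^\top,\qquad\|A_k-I\|_F^2=o(r).
\end{equation}
Thus $A_k-I$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(r)$. The same is then true of $A_k^{-1}-I$, although its low-rank part may have a very large norm.

\subsection{Step 2: the mass of each slice}

Let $b_i^k$ be the $i$th row of $A_k^{-1}$, and let $\Delta_i^k=\min_j\|b_i^k-e_j\|$. The next bound holds for every row, including those about which Step~1 says nothing.

\begin{lemma}\label{lem:slice}
There is $\kappa=o(1)$ such that, for all $k$ and $i$, and every set $\Gamma$ of at least $(1-\eta)N_k$ positions,
\[
\frac1{N_k}\sum_{z\in\Gamma}\cY^{(k)}_i(z)\ \ge\ 1+c_0\Delta_i^k-(\kappa+C\sqrt\eta)(1+\Delta_i^k).
\]
\end{lemma}
\begin{proof}
Write $b=b_i^k$, $\Delta=\Delta_i^k$ and $n=N_k$. The $i$th column $a$ of $A_k$ satisfies $a^\top b=1$, so $\lambda\le\|b\|\le1+\Delta$. By the decomposition of the $A_l^{-1}$ and (P1),
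\[
\cY_i=\big((e^\top b)\cE+\Xi[b]\big)\times_{l\ne k}A_l^{-1}=\Xi[b]+F+J,\qquad\|F\|_F=o(\sqrt n)\|b\|,\quad J\in\cJ_k(o(r)).
\]
Fix $\gamma\in(0,1)$, and let $\theta=1+c_0\Delta-\gamma\|b\|$ and $S=\{z\mid J_z<\theta-\gamma\|b\|\}$. By Lemma~\ref{lem:tail} and (P3), at least $p_\gamma|S|-o(n)$ positions of $S$ satisfy $\Xi[b]_z\le-\theta$. At each of them, $\cY\ge0$ forces $F_z>\gamma\|b\|$, which can happen only $o(n)$ times. Hence $|S|=o(n)$.

By (P2), the entries of $\Xi[b]$ sum to $o(n)\|b\|$. By (P1) and the Cauchy--Schwarz inequality, those outside $\Gamma\setminus S$ contribute at most $(C\sqrt\eta+o(1))n\|b\|$ in modulus. Since $|\theta|\le C\|b\|$,
\[
\sum_{z\in\Gamma}\cY_i(z)\ge\sum_{z\in\Gamma\setminus S}\big(\theta-\gamma\|b\|+\Xi[b]_z+F_z\big)\ge n\Big(1+c_0\Delta-\big(2\gamma+C\sqrt\eta+o(1)\big)\|b\|\Big).
\]
As $\gamma$ is arbitrary, the lemma follows.
\end{proof}

By (P2), we may enlarge $\kappa$ so that every slice of $\cG$ has a mean within $\kappa$ of one. Set $\ve=\kappa^{1/4}$. Call $i\in[r_k]$ \emph{regular} if the mean of $\cY_i^{(k)}$ is at most $1+\ve$.

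By Lemma~\ref{lem:slice}, the mean of $\cY_i^{(k)}$ is at least $1-\kappa+c_0\Delta_i^k/2$. By~\eqref{eq:mass}, the average of these means over $i$ is at most $1+\kappa$. Hence the fraction of irregular indices is at most $2\ve^3$, and regular indices have $\Delta_i^k\le C\ve$. Two rows of $A_k^{-1}$ are at distance at least $\lambda$, since their difference has inner product one with a column of $A_k$. So distinct regular rows are close to distinct unit vectors. Permuting the columns of $A_k$ once more, we may assume that
\[
\|b_i^k-e_i\|\le C\ve\qquad\text{for all $i$ in the set $I_k$ of regular indices.}
\]
Let $Q=I_1\times\dots\times I_d$, and let $N_{\rm irr}=\sum_k(r_k-|I_k|)N_k$ be the total size of the irregular slices.

\begin{lemma}\label{lem:outside}
$\sum_{x\notin Q}(\cY_x-\cG_x)\ge c\,\ve N_{\rm irr}$.
\end{lemma}
\begin{proof}
An irregular slice of $\cY$ along mode $k$ has mass at least $(1+\ve)N_k$. By Lemma~\ref{lem:slice} with $\eta=O(\ve^3)$, its part where all the other indices are regular has mass at least $(1-o(\ve))N_k$. Add these two bounds with weights $1/d$ and $1-1/d$, and sum over all the irregular slices. Every entry outside $Q$ receives a total weight of at most one, so $\sum_{x\notin Q}\cY_x\ge(1+\ve/d-o(\ve))N_{\rm irr}$. On the other hand, $\sum_{x\notin Q}\cG_x\le(1+\kappa)N_{\rm irr}$.
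\end{proof}

\subsection{Step 3: the mass of the regular box}

For $i\in I_k$, write $b_i^k=\tau_i^k(e_i+w_i^k)$, where $w_i^k$ vanishes at position $i$. Then $\tau_i^k=1+O(\ve)$ and $\delta_i^k:=\|w_i^k\|=O(\ve)$. Let $X_k$ have rows $w_i^k$ for $i\in I_k$, and zero rows elsewhere. Define
\[
\delta=\frac1r\sum_k\sum_{i\in I_k}\delta_i^k=O(\ve),\qquad\cD=(I+X_1,\dots,I+X_d).\cG-\cG .
\]
We have $\|X_k\|_F^2\le C\ve r\delta$, $\|X_k\|_*\le r\delta$, and
\begin{equation}\label{eq:YD}
\cY_x=\tau^1_{x_1}\cdots\tau^d_{x_d}\,(\cG_x+\cD_x)\qquad\text{for }x\in Q .
\end{equation}
With $u_k=e+X_ke$, expanding $\cG=\cE+\Xi$ gives
\begin{equation}\label{eq:expand}
\cD=(u_1\otimes\dots\otimes u_d-\cE)+\sum_{\varnothing\ne\cK\subseteq[d]}\Xi\times_{l\in\cK}X_l .
\end{equation}
By~\eqref{eq:normalized} and (P2), the mean of a regular slice $\cY_i^{(k)}$ equals $\sigma_ke^\top b_i^k+o(1)$. This mean is $1+o(1)$, so
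\begin{equation}\label{eq:u}
u_k(i)=\sigma_k+o(1)\qquad\text{for }i\in I_k .
\end{equation}
The next two lemmas show that $\cD$ is almost uncorrelated with the zero pattern of $\cG$, and yet is not small on the zeros. All the errors are relative to $\delta$, however small $\delta$ is. Both lemmas are trivial if $\delta=0$.

\begin{lemma}\label{lem:uncorrelated}
$|\langle\cZ\one_Q,\cD\rangle|\le o(N)\,\delta$.
\end{lemma}
\begin{proof}
We bound the terms of~\eqref{eq:expand}. The first one equals
\[
\sum_ku_1\otimes\dots\otimes u_{k-1}\otimes X_ke\otimes e\otimes\dots\otimes e .
\]
Restrict the $k$th summand to $Q$. By~\eqref{eq:u}, each factor other than $X_ke$ is then within $o(\sqrt r)$ of $\pm e$. By (P1), replacing these factors by $\pm e$ changes the inner product with $\cZ$ by $o(r^{d/2})\|X_ke\|$. By (P2), what remains is at most $\sqrt{N_k}\log r\,\|X_ke\|_1$. Since $\|X_ke\|_1\le Cr^{3/2}\delta$, the total is $o(r^{(d+3)/2})\delta$. This is $o(N)\delta$ because $d\ge3$.

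The term $\cK=\{k\}$ is a sum, over $i\in I_k$, of the inner products $\langle\cZ_i,\Xi[w_i^k]\rangle$ with $o(N_k)$ positions omitted. The full inner product is $o(N_k)\delta_i^k$ by (P2). The omitted part is also $o(N_k)\delta_i^k$, by (P1) and the Cauchy--Schwarz inequality. The sum is $o(N)\delta$.

If $|\cK|\ge2$, pick $k\in\cK$ and move $X_k$ to the other side of the inner product. The bound (P1) remains valid after restriction to a box, so the term is at most
\[
\|(\cZ\one_Q)\times_kX_k^\top\|_F\,\|\Xi\times_{l\in\cK\setminus\{k\}}X_l\|_F\le Cr^{d-|\cK|/2}\prod_{l\in\cK}\|X_l\|_F\le CN(\ve\delta)^{|\cK|/2}=o(N)\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
$\sum_{x\in Q:\ \cG_x=0}|\cD_x|\ge cN\delta$.
\end{lemma}
\begin{proof}
Choose a mode $k$ with $\sum_i\delta_i^k\ge r\delta/d$. We drop the superscript $k$ and put $n=N_k$. Let $\eta=\zeta c_1/(4d)$, which is a constant. For $l\ne k$, let $I_l'=\{j\in I_l\mid \delta_j^l\le\delta/\eta\}$, and let $X_l'$ be $X_l$ with its rows outside $I_l'$ set to zero. Then $\|X_l'\|_F\le C\sqrt r\,\delta$. By Markov's inequality, $\Gamma=\prod_{l\ne k}I_l'$ misses at most $d\eta n$ positions.

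\emph{Decomposition of a slice.} For $i\in I_k$, let
\[
L_i=\Big(\Xi[w_i]+\sum_{l\ne k}\Xi_i\times_lX_l'\Big)\one_\Gamma .
\]
By (P1), $\|L_i\|_F\le C\sqrt n(\delta_i+\delta)$. On $\Gamma$, this is the contribution of the sets with $|\cK|=1$ to the slice $\cD_i$. In the terms with $|\cK|\ge2$, split each $X_l$, $l\ne k$, into a matrix of norm at most $\delta^{2/3}$ and a matrix of rank at most $r\delta^{1/3}$. The products with no low-rank factor have Frobenius norm at most $C\sqrt n(\delta_i\delta^{2/3}+\delta^{4/3})$. The other products, together with the first term of~\eqref{eq:expand}, add up to an element of $\cJ_k(o(r))$. Restriction to $\Gamma$ does not increase ranks, so
\[
\cD_i\one_\Gamma=L_i+J_i+F_i,\qquad J_i\in\cJ_k(o(r)),\quad\|F_i\|_F=o(\sqrt n)(\delta_i+\delta).
\]

\emph{Testing a slice.} Choose $v_i\in\mathcal N_i$ with $\|w_i-\delta_iv_i\|\le\nu\delta_i$, and let $\Sigma_i=\Sigma_{i,v_i}$. Let $[\,\cdot\,]_h$ denote the truncation to $[-h,h]$. For real numbers $L,J$ and $|u|\le1$,
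\[
|L+J|\ge\big|[L]_h+[J]_h\big|\ge uL+u[J]_h-L^2/h .
\]
We apply this with $u=\Sigma_i(z)$ and $h=K(\delta_i+\delta)$, where $K$ is a large constant. Since $\Sigma_i$ is supported on the zeros of $\cG_i$,
\begin{equation}\label{eq:tested}
\sum_{z\in\Gamma:\ \cG_i(z)=0}|\cD_i(z)|\ge\langle\Sigma_i,L_i\rangle+\langle\Sigma_i,[J_i]_h\rangle-\big(C/K+o(1)\big)n(\delta_i+\delta).
\end{equation}
By (P3) and~\eqref{eq:test}, the sum of $\Sigma_i$ over any set $\{J_i<t\}$ is $o(n)$. As $[J]_h=h-\int_{-h}^h\one\{J<t\}\,dt$, we get $\langle\Sigma_i,[J_i]_h\rangle=o(n)h$.

It remains to bound $\langle\Sigma_i,L_i\rangle$ from below. The product $\Sigma_i(z)\,\Xi[v_i]_z$ is always nonnegative. By~\eqref{eq:twotails}, it is at least $c_1^2$ when $\cG_i(z)=0$ and $\Xi[v_i]_z\le-c_1$. By (P3) and~\eqref{eq:twotails}, there are at least $(\zeta c_1-o(1))n$ such positions, and at least $\zeta c_1n/2$ of them lie in $\Gamma$. Using (P1) for $w_i-\delta_iv_i$, we obtain
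\[
\langle\Sigma_i\one_\Gamma,\Xi[w_i]\rangle\ge(\zeta c_1^3/2-C\nu)\,n\delta_i\ge\zeta c_1^3\,n\delta_i/4 ,
\]
where the last inequality fixes the choice of $\nu$. Each $X_l'$ has zero diagonal. Hence, by (P4) for the box $I_k\times\Gamma$, the other modes contribute in total
\[
\Big|\sum_{l\ne k}\sum_{i\in I_k}\langle\Sigma_i\one_\Gamma,\Xi_i\times_lX_l'\rangle\Big|\le Cr^{(d+2)/2}\delta=o(N)\delta .
\]
Summing~\eqref{eq:tested} over $i\in I_k$ gives the lower bound $(c-C/K-o(1))N\delta$, with $c$ and $C$ independent of $K$. Taking $K$ large enough proves the lemma.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
By~\eqref{eq:YD}, $\cD_x\ge0$ at every zero of $\cG$ in $Q$. Lemmas~\ref{lem:uncorrelated} and~\ref{lem:large} therefore give
\begin{equation}\label{eq:Dsum}
\zeta\sum_{x\in Q}\cD_x=\sum_{x\in Q:\ \cG_x=0}|\cD_x|-\langle\cZ\one_Q,\cD\rangle\ge cN\delta .
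\end{equation}
We check that the scalings $\tau_i^k$ cannot absorb this excess. Let $a$ be the $i$th column of $A_k$, for $i\in I_k$. By Property~\ref{prop:A} and the inequality of arithmetic and geometric means,
\[
\frac1{\tau_i^k}=a^\top(e_i+w_i^k)\le|a_i|+\frac{\delta_i^k}{\lambda}\sqrt{2(1-|a_i|)}\le1+\frac{(\delta_i^k)^2}{2\lambda^2}.
\]
Hence $\cG_x+\cD_x\le\cY_x\big(1+C\sum_k(\delta^k_{x_k})^2\big)$ on $Q$. A regular slice of $\cY$ has mass at most $2N_k$, so
$\sum_{x\in Q}(\cG_x+\cD_x)\le\sum_{x\in Q}\cY_x+C\ve N\delta$.
Combining this with~\eqref{eq:mass}, \eqref{eq:Dsum} and Lemma~\ref{lem:outside}, we obtain
\[
0=\sum_x(\cY_x-\cG_x)\ge cN\delta+c\,\ve N_{\rm irr}.
\]
Thus every index is regular and $\delta=0$. Each $A_k$ is therefore a positive diagonal matrix, and~\eqref{eq:normalized} forces $\sigma_k=1$ and $A_k=I$. Before the normalizations, the $A_k$'s were permutation matrices.
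\end{proof}

\section{Sharpness, and comparison with the matrix approaches}\label{sec:sharp}

Our examples come from one construction. Given an invertible matrix $B$ with $e^\top B=e^\top$, let the rows of $U_B$ generate the polyhedral cone $\{u\ge0\mid B^\top u\ge0\}$. Then
\[
U_BB\ge0,\qquad\{a\mid U_Ba\ge0\}=\cone([I,B]).
\]
Hence $U_B$ satisfies the $(\lambda,\beta)$-RSSC whenever the columns of $B$ belong to $\cA(\lambda,\beta)$. The vector $e$ is interior to $\cone(U_B^\top)$, so we can scale the rows to have $U_B^\top e=e$.

Let $P=ee^\top/r_1$. We also need a symmetric matrix $O$ with $Oe=0$, $O^2=I-P$, and entries of modulus at most $C\sqrt{\log r/r}$. To get one, take the orthonormal cosine basis $o_1=e/\sqrt{r_1},o_2,\dots,o_{r_1}$, whose entries have modulus at most $\sqrt{2/r_1}$. By Hoeffding's inequality, $O=\sum_{j\ge2}\pm o_jo_j^\top$ works for most choices of signs. For $1\le t\le C\sqrt{\log r}$, the columns of
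\[
B_t=P+tO
\]
have Euclidean norm at most $t$ and $\ell_\infty$ norm $o(1)$. They therefore belong to $\cA(1/(2t),\beta)$.

\subsection{The assumptions cannot be removed}

We saw in Section~\ref{sec:intro} that $d\ge3$ is necessary. The next theorem deals with the conditions on $g$ and $\lambda$.

\begin{theorem}\label{thm:sharp}
Suppose that items 1 and 2 of Assumption~\ref{ass:main} hold. In each case below, w.h.p.\ the NTD $(U_1,\dots,U_d).\cG$ is not essentially unique, whatever $U_2,\dots,U_d$ are.
\begin{enumerate}
\item[\emph{(a)}] $\Pb(g=0)=0$, and $U_1\geq 0$ is any matrix with full column rank.
\item[\emph{(b)}] $\operatorname{ess\,sup}g<1+\beta$, and $U_1$ is a suitable matrix satisfying the SSC and the $p$-SSC with $p^2=r_1-\beta^{-2}$, hence also the $(1,\beta)$-RSSC.
\item[\emph{(c)}] $U_1$ is a suitable matrix satisfying the $(c/\sqrt{\log r},\beta)$-RSSC.
\end{enumerate}
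\end{theorem}
\begin{proof}
In each case we find a matrix $B$, other than a scaled permutation, such that $U_1B\ge0$ and $\cG\times_1B^{-1}\ge0$. By Hoeffding's inequality, w.h.p.\ every mode-$1$ fiber $f$ of $\cG$ has mean $\bar f=1+o(1)$.

(a) The core is positive, so $B=(1-t)I+tP$ works for small $t>0$.

(b) Choose $\alpha$ with $\operatorname{ess\,sup}g-1<\alpha<\beta$. Let $B=P-\alpha(I-P)$ and $U_1=U_B$. The columns of $B$ have norm $\alpha+o(1)<\beta\le1$, so $U_1$ satisfies the SSC and~\eqref{eq:pssc}. Moreover, $B^{-1}f=\big((1+\alpha)\bar fe-f\big)/\alpha>0$.

(c) Let $B=B_t$ and $U_1=U_B$, so that $B^{-1}f=\bar fe+O(f-e)/t$. The rows of $O$ have norm at most one. Hence, w.h.p., $\|O(f-e)\|_\infty\le C\sqrt{\log r}$ for all the fibers, and we take $t=2C\sqrt{\log r}$.
\end{proof}

\subsection{Unique NTDs that the matrix approaches miss}

\begin{theorem}\label{thm:separation}
Suppose that Assumption~\ref{ass:main} holds.
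\begin{enumerate}
\item[\emph{(a)}] W.h.p., if the factors have full column rank and each of their rows has at least $C\log r$ nonzero entries, then $\cT$ is positive and no unfolding $\cT_{(k)}$ has a unique NMF. There are SSC factors of this kind.
\item[\emph{(b)}] If $\lambda\le1/4$, there is a column-stochastic $U_1$ satisfying the $(\lambda,\beta)$-RSSC, and a matrix $B$ with $|\det B|=2^{r_1-1}$ such that $U_1B$ is column stochastic.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $s=\lceil C\log r\rceil$. The probability that some slice of $\cG$ vanishes on a box with all sides equal to $s$ is at most $d(\rho r)^{ds}\zeta^{s^2}$, which is $o(1)$ for large $C$. Outside this event, each $W_k$ in~\eqref{eq:unfold} is positive. Then $(W_kB^{-\top})(U_kB)^\top$ is another NMF of $\cT_{(k)}$, for any positive $B$ close to $I$.

For an example, let the rows of $U_k$ be all the binary vectors with $m=\lfloor r_k/3\rfloor$ ones. They generate the cone $\{u\ge0\mid mu_j\le e^\top u\text{ for all }j\}$. Its dual is generated by the $e_j$'s and the vectors $e-me_j$, and $\|e-me_j\|<r_k-m$ for large $r$. So $U_k$ satisfies the SSC.

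(b) Take $B=B_2$ and $U_1=U_B$.
\end{proof}

In case (b), replacing $U_1$ by $U_1B$ multiplies $\det(U_1^\top U_1)$ by $4^{r_1-1}$. It also shrinks the determinant of any nonsingular square slice or unfolding of the core that involves the first mode. The ground truth is therefore not optimal for the volume criteria in~\cite{SBG}, which leave the sign of the core free. By Theorem~\ref{thm:main}, it is nevertheless w.h.p.\ the only NTD, provided the other factors satisfy the RSSC.

\subsection{Future directions}

The boundary case $\operatorname{ess\,sup}g=1+\beta$ remains open. Our proof gives no useful estimate of how large the ranks must be, mainly because of part (b) of the proof of Lemma~\ref{lem:onematrix}. It also uses a fixed fraction of zeros, whereas a parameter count suggests that about $r^2$ zeros, up to logarithmic factors, might suffice for suitable distributions. Quantitative bounds in the presence of noise, and algorithms that provably use the nonnegativity of the core, would both be valuable.

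\section{Conclusion}

We have shown that an NTD of order at least three, with large and comparable ranks, is identifiable without regularization under two conditions:
\begin{enumerate}
\item The factors satisfy the SSC, or only the $(\lambda,\beta)$-RSSC for some fixed $\lambda>0$.
\item The core is random, and its entries have a positive probability of vanishing and of exceeding $1+\beta$ times their mean.
\end{enumerate}
The underlying reason is that a core of order $d$ supplies about $r^d$ sign constraints, against about $dr^2$ degrees of freedom in the changes of basis. This surplus does not exist for matrices, and it is lost when the modes are treated one at a time.

\appendix
\section{Proof of Property~\ref{prop:typical}}\label{app:typical}

\paragraph{(P1)}
By summing over the rows of the $M_l$'s, it suffices to treat unit row vectors. The norm is then the maximum of a multilinear form in these vectors and in one more unit vector, of dimension $O(r^{d-|\cK|})$. Restricting each argument to a $1/(2d)$-net loses at most a factor two. Since $|\cK|<d$, there are $\exp(O(r^{d-|\cK|}))$ choices. For each of them, Hoeffding's inequality bounds the probability of exceeding $u$ by $2\exp(-cu^2)$. A union bound concludes.

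\paragraph{(P2)}
Each of these $O(r^2)$ numbers is a sum of $N_k$ independent, centered and bounded variables, so Hoeffding's inequality applies. The consequences follow from $\|v\|_1\le\sqrt{r_k}\|v\|$ and $N_k\ge r^2$.

\paragraph{(P3)}
We count the sets $S$ by the sign-pattern method used for low-rank matrices in~\cite{AFR}. Factor the unfolding of each $J_l$ with inner dimension $q$. The numbers $J_z-t$ become $N_k$ quadratic polynomials in
\[
v=1+q\sum_{l\ne k}(r_l+N_k/r_l)\le CN_k\,q/r
\]
variables. If $v>N_k$, then $q\ge cr$ and the claim is trivial. Otherwise, decreasing $t$ slightly removes the ties without changing $S$. By (T3), there are at most $(CN_k/v)^v\le\exp(CN_k\sqrt{q/r})$ sets $S$, and this family does not depend on $\cG$.

For each $S$, apply (T4) to the fibers $f_z$, $z\in S$, with $u=C'(q/r)^{1/4}N_k$ and $C'$ large. Since $r\log r=o(N_k/\sqrt r)$, the total failure probability for a given $q$ is at most $\exp(-N_k/\sqrt r)$. It remains to sum over $q$.

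\paragraph{(P4)}
The mode-$l$ unfolding of a test slice has independent, centered and bounded entries, and its dimensions are $O(r^{d-2})$ and $O(r)$. Its spectral norm exceeds $C(r^{(d-2)/2}+u)$ with probability at most $2\exp(-u^2)$~\cite[Theorem 4.4.5]{Vershynin}. There are $\exp(O(r))$ test slices, so w.h.p.\ all these norms are at most $Cr^{(d-2)/2}$. On this event, the mode-$l$ unfolding of every $\Sigma'=\Sigma\one_Q$ has squared norm at most $Cr^{d-1}$.

Now fix the $v_i$'s, the box $Q$, and $M$ with zero diagonal and $\|M\|_F=1$. A mode-$k$ fiber lies in a single mode-$l$ slice, so $\Sigma'^{(l)}_j$ depends only on $\cG^{(l)}_j$. We have
\[
\langle\Sigma',\Xi\times_lM\rangle=\sum_{j\ne j'}M_{jj'}\big\langle\Sigma'^{(l)}_j,\Xi^{(l)}_{j'}\big\rangle .
\]
The terms with $j<j'$ add up to the martingale $\sum_{j'}\langle F_{j'},\Xi^{(l)}_{j'}\rangle$, where $F_{j'}=\sum_{j<j'}M_{jj'}\Sigma'^{(l)}_j$ depends only on earlier slices. On the above event, $\sum_{j'}\|F_{j'}\|_F^2\le Cr^{d-1}$. Conditioning on one slice at a time and using Hoeffding's lemma, for every real $t$,
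\[
\Ex\exp\Big(t\sum_{j'}\langle F_{j'},\Xi^{(l)}_{j'}\rangle-Ct^2\sum_{j'}\|F_{j'}\|_F^2\Big)\le1 .
\]
Hence the probability that the event holds and that the martingale exceeds $u$ in modulus is at most $2\exp(-cu^2/r^{d-1})$. The terms with $j>j'$ are handled in the reverse order. There are $\exp(O(r^2))$ choices of the $v_i$'s, of $Q$, and of $M$ in a $1/2$-net. Taking $u=Cr^{(d+1)/2}$ with $C$ large proves (P4). \qed

\end{document}
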